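\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}
\usepackage[a4paper,left=3cm,right=3cm,top=3.5cm,bottom=3.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\LL}{\mathbb{L}^2}
\newcommand{\I}{\mathcal{I}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\esssup}{ess\,sup}
\allowdisplaybreaks

\begin{document}

\title[A pursuit--evasion criterion for controllability]{A pursuit--evasion criterion for approximate controllability of non-autonomous fractional diffusion equations with non-degenerate multiplicative noise}
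\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{93B05, 35R11, 60H15, 26A33, 93E03.}
\keywords{Non-autonomous, Caputo derivative, multiplicative noise, controllability, moving actuator, evasion path.}

\begin{abstract}
We study a non-autonomous stochastic diffusion equation of Caputo order $\frac12<\gamma\le1$ on a smooth bounded domain. The elliptic operator is smooth in space and H\"older continuous of order $\frac12$ in time, and the drift and noise are Lipschitz and vanish at zero. One control acts in the drift, on an arbitrarily small neighbourhood of a compact space-time set $K$, the track of a moving actuator. Under a non-degeneracy condition on the noise, we prove that every deterministic state can be steered approximately in mean square to every other if and only if no continuous path in the domain avoids $K$ for the whole time interval. When such paths exist, we determine exactly which pairs of states can be joined. For $\gamma=1$ and non-degenerate linear noise, the same condition characterizes exact null controllability. Examples show that visiting every point is not enough, and that the order in which actuators are used can decide controllability.
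\end{abstract}

\maketitle

\section{\textbf{Introduction}}

Fractional time derivatives describe diffusion in media with memory, and multiplicative noise describes random fluctuations of such media. The basic question of control theory for these models is where and when a force must act in order to bring the system to a prescribed state.

For deterministic fractional diffusion, Fujishiro and Yamamoto \cite{FY} proved in 2014 that the autonomous equation is approximately controllable from any open set. In 2016, L\"u and Zuazua \cite{LZ} showed that it cannot be driven to rest. In 2026, Chorfi, Et-tahri and Maniar \cite{CEM} showed that null controllability at a single time, with bounded controls, fails for a fixed control region that is not dense. For viscoelasticity and for equations with regular memory, controllability can be restored by moving the actuator across the domain \cite{CRZ,CZZ}. For analytic memory kernels, Wang, Zhang and Zuazua \cite{WZZ} found the sharp condition for observability: almost every point must be observed for a uniformly positive time.

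For stochastic equations of integer order, Tang and Zhang \cite{TZ} proved null controllability in 2009 with two controls, one of which acts on the noise in the whole domain. In 2011, L\"u \cite{Lu} removed this second control for noise coefficients that do not depend on the space variable. In 2026, L\"u and Wang \cite{LW} treated analytic noise coefficients on the torus, while Huang and Liu \cite{HL} constructed a smooth coefficient for which one fixed drift control fails; see also \cite{HP,LiuWu}. These works leave open which space-time regions do suffice when a fixed one does not.

For systems that are fractional, stochastic and non-autonomous together, Khatoon, Raheem and Afreen \cite{KRA} studied exact controllability in 2024, allowing also a neutral term and infinite delay. They assume that the linear control-to-state operator is invertible, which for $\gamma=1$ is known to fail on the space of all square integrable random states \cite{LYZ}. Their application is a heat equation with conductivity $\kappa(x,t)$, controlled on the whole interval.

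Starting from that application, we look for a checkable condition on a localized control that is both necessary and sufficient. We omit the neutral and delay terms and consider
\begin{equation}\label{1.1}
\left\{\begin{array}{ll}
{}^CD^\gamma\vartheta+A(t)\vartheta=\one_Qu+g(t,x,\vartheta)+\displaystyle\sum_{n\ge1}h_n(t,x,\vartheta)\frac{dw_n}{dt},& x\in G,\ t\in J=[0,T],\\[2mm]
\vartheta=0\ \text{ on }\partial G,\qquad \vartheta(0)=\vartheta_0\in L^2(G).&
\end{array}\right.
\end{equation}
Here $G\subset\mathbb R^d$ is a smooth bounded domain, and $A(t)$ is a second order elliptic operator, smooth in $x$ and H\"older continuous of order $\frac12$ in $t$. The functions $g$ and $h$ are Lipschitz and vanish at $\vartheta=0$. We take $\frac12<\gamma\le1$, so that the kernel $t^{\gamma-1}$ of the stochastic integral is square integrable. The control acts on an arbitrarily small neighbourhood $Q$ of a compact set $K\subset\overline G\times J$.

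Think of $K$ as a pursuer. An evader moves continuously in $\overline G$, at any speed, and must avoid $K$ from time $0$ to time $T$. Let $\mathcal E$ be the set of points from which this is possible. Let $\mathcal V$ be the set of points that $K$ occupies at some time if $\gamma<1$, and at time $T$ if $\gamma=1$. Under the non-degeneracy assumption (C2) of Section 3, Theorem \ref{main} states:
\begin{quote}
\emph{A state $\vartheta_0$ can be steered approximately to a deterministic state $\vartheta_1$, from every neighbourhood of $K$, if and only if $\vartheta_0=0$ on $\mathcal E$ and $\vartheta_1=0$ outside $\mathcal V$. This holds for all pairs of states if and only if the evader is always caught.}
\end{quote}
The sufficiency does not use (C2). The assumption covers linear trace class noise whose covariance eigenvalues decay polynomially, and also the noise $|\vartheta|\,dw_1$, at any positive intensity. For $\gamma=1$ and linear noise satisfying (C2), the same condition characterizes exact null controllability (Theorem \ref{exact}). To our knowledge, this is the first necessary and sufficient geometric condition for controlling such equations through the drift alone, even when $\gamma=1$.

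Evasion paths come from the theory of mobile sensor networks \cite{dSG,AC}. In the proof of sufficiency the actuator serves as a barrier against the noise, and it erases the memory of the region that it leaves behind. The erasure uses a density property of the Caputo derivative of the kind found by Bucur \cite{Bu}. For necessity we show that the variance of the final state bounds the solution along any evasion path, whatever the control. This estimate was suggested by the fact that stabilizing an unstable mode against noise needs power proportional to its growth rate \cite{BMF}.

Section 2 gives the assumptions, definitions and basic estimates. Section 3 contains the main result. Section 4 applies it to examples, and Section 5 concludes.

\section{\textbf{Preliminaries and Assumptions}}

Let $(\Omega,\Upsilon,P)$ be a complete probability space with a normal filtration $(\Upsilon_t)$, and let $w_n$, $n\ge1$, be independent real $(\Upsilon_t)$-Wiener processes. For a separable Hilbert space $Y$, let $\LL(Y)$ be the space of progressively measurable elements of $L^2(\Omega\times J;Y)$. We write $\int H\,dw=\sum_n\int H_n\,dw_n$ and $\Var\zeta=E\|\zeta-E\zeta\|^2$. Throughout, $\frac12<\gamma\le1$ and $k(t)=t^{\gamma-1}/\Gamma(\gamma)$. Thus $k\in L^2(J)$.

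Put $X=L^2(G)$ and $D=H^2(G)\cap H^1_0(G)$, and let $D'\supset X$ be the dual of $D$. Multiplication by a function in $C^\infty(\overline G)$ is bounded on these three spaces. We say that $f\in D'$ vanishes outside a compact set $\omega\subset\overline G$ if $\chi f=0$ whenever $\chi\in C^\infty(\overline G)$ and $\supp\chi\cap\omega=\emptyset$. Open sets and neighbourhoods are relative to $\overline G$ or $\overline G\times J$. Let
\[
A(t)=-\sum_{i,j}a_{ij}(x,t)\partial_i\partial_j+\sum_ia_i(x,t)\partial_i+a_0(x,t),
\]
with domain $D$. The following assumptions are in force throughout the paper.
\begin{itemize}
\item[(B1)] The real matrix $a=(a_{ij})$ is symmetric and uniformly positive definite.
\item[(B2)] The coefficients are real and belong to $C^{1/2}(J;C^n(\overline G))$ for every $n$.
\item[(C1)] The maps $g:J\times G\times\mathbb R\to\mathbb R$ and $h=(h_n):J\times G\times\mathbb R\to\ell^2$ are measurable. They are Lipschitz with constant $L$ in the last variable, and vanish when it is zero.
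\end{itemize}
We write $g(z)$ and $h(z)$ for the corresponding superposition operators.

The adjoint $A(t)^*$ also has domain $D$. Hence $A(t)$ extends to $L(X,D')$, and $\|A(t)-A(s)\|_{L(X,D')}\le C|t-s|^{1/2}$. Adding the same multiple of $\vartheta$ to $A(t)\vartheta$ and to $g$, we may assume that the $A(t)$ are uniformly coercive. They are then uniformly sectorial of angle less than $\pi/2$.

For $\sigma\in J$, let $\varPsi(\cdot,\sigma)$ and $S(\cdot,\sigma)$ have the Laplace transforms $(\lambda^\gamma+A(\sigma))^{-1}$ and $\lambda^{\gamma-1}(\lambda^\gamma+A(\sigma))^{-1}$; see \cite{Ba,EB}. The usual contour integral estimates and Plancherel's theorem give, uniformly in $\sigma$,
\begin{equation}\label{2.1}
\begin{gathered}
\|S(t,\sigma)\|_{L(X)}\le C,\qquad \|\varPsi(t,\sigma)\|_{L(X)}+\|\varPsi(t,\sigma)\|_{L(D')}\le Ct^{\gamma-1},\\
\|\varPsi(t,\sigma)\|_{L(D',X)}\le Ct^{-1},\qquad \|\varPsi(\cdot,\sigma)*\varphi\|_{L^2(J;X)}\le C\|\varphi\|_{L^2(J;D')}.
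\end{gathered}
\end{equation}

\begin{definition}
The class $\I$ consists of the processes $z\in\LL(X)$ of the form
\begin{equation}\label{2.2}
z(t)=z_0+\int_0^tk(t-s)F_z(s)\,ds+\int_0^tk(t-s)H_z(s)\,dw(s),
\end{equation}
with \emph{data} $z_0\in X$, $F_z\in\LL(D')$ and $H_z\in\LL(\ell^2(X))$. The \emph{defect} of $z$ is the pair
\[
(f,v)=\big(F_z+Az-g(z),\ H_z-h(z)\big).
\]
A \emph{solution} of \eqref{1.1} with control $u\in\LL(X)$ is a process in $\I$ with initial value $\vartheta_0$ and defect $(\one_Qu,0)$.
\end{definition}

The right side of \eqref{2.2} is defined whenever $\int_0^tk(t-s)^2E\|H_z(s)\|^2ds<\infty$, and so for almost every $t$. We say that two processes \emph{agree on} $[0,\sigma]$ if their initial values are equal and their other data coincide on $(0,\sigma)$.

Given $\sigma$, $z_0$, $H$ and $\varphi\in\LL(D')$, there is exactly one $z\in\I$ with data $(z_0,\varphi-A(\sigma)z,H)$. It is given by
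\begin{equation}\label{2.3}
z(t)=S(t,\sigma)z_0+\int_0^t\varPsi(t-s,\sigma)\varphi(s)\,ds+\int_0^t\varPsi(t-s,\sigma)H(s)\,dw(s)
\end{equation}
at every $t$ at which \eqref{2.2} is defined. This follows from \eqref{2.1}, the identity $\varPsi+A(\sigma)\,k*\varPsi=k$ and the stochastic Fubini theorem.

\begin{lemma}\label{wp}
For each $(z_0,f,v)\in X\times\LL(D')\times\LL(\ell^2(X))$ there is exactly one $z\in\I$ with initial value $z_0$ and defect $(f,v)$. The same holds on every interval $[0,\sigma]$. The map $(z_0,f,v)\mapsto z\in\LL(X)$ is globally Lipschitz.
\end{lemma}

\begin{proof}
Suppose that $z$ has been found on $[0,\sigma]$. For an adapted square integrable extension $y$ of it to $[0,\sigma+\delta]$, define $\mathcal Fy$ by \eqref{2.3} with
\[
\varphi=(A(\sigma)-A)y+g(y)+f,\qquad H=h(y)+v.
\]
Then $\mathcal Fy$ is again an extension of $z$. By \eqref{2.1}, $\mathcal F$ has Lipschitz constant at most $C(\delta^{1/2}+\delta^\gamma+\delta^{\gamma-1/2})$ on the set of extensions. This is at most $\frac12$ for some $\delta$ independent of $\sigma$, so finitely many steps give existence and uniqueness.

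If two triples $(z_0,f,v)$ are at distance $\varepsilon$, the same estimates show that the difference $\zeta$ of the two processes satisfies
\[
\|\zeta\|_{(0,\sigma+\delta)}\le C\big(\varepsilon+\|\zeta\|_{(0,\sigma)}\big)+\tfrac12\|\zeta\|_{(\sigma,\sigma+\delta)},
\]
with the $\LL(X)$ norms on the indicated intervals. The last assertion follows by induction.
\end{proof}

\begin{lemma}\label{sup}
Let $z\in\I$ satisfy $F_z+Az\in\LL(X)$ and $\|H_z(t)\|\le L\|z(t)\|+c\one_{(T-\delta,T)}(t)$, with constants $c,\delta\ge0$. Then \eqref{2.2} is defined for every $t$, it is continuous in $L^2(\Omega;D')$, and
\[
\sup_{t\in J}E\|z(t)\|^2\le C\big(\|z_0\|^2+\|F_z+Az\|^2_{\LL(X)}+c^2\delta^{2\gamma-1}\big).
\]
\end{lemma}

\begin{proof}
Let $B$ be the expression in parentheses and put $m(t)=E\|z(t)\|^2$, so that $m\in L^1(J)$. Apply \eqref{2.3} with $\sigma=t$ and $\varphi=F_z+Az+(A(t)-A)z$. By \eqref{2.1},
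\[
m(t)\le CB+C\int_0^t\big[(t-s)^{-1/2}+(t-s)^{2\gamma-2}\big]m(s)\,ds\qquad\text{for a.e. }t.
\]
The singular Gronwall inequality \cite[Lemma 7.1.1]{He} gives $m\le CB$ almost everywhere. Hence $E\|H_z\|^2$ is essentially bounded. Since $k\in L^2(J)$, \eqref{2.2} is defined and continuous in $L^2(\Omega;D')$ on all of $J$. The bound extends to every $t$ by weak lower semicontinuity.
\end{proof}

In particular, a solution of \eqref{1.1} is weakly continuous in $L^2(\Omega;X)$, and $\vartheta(T)\in L^2(\Omega;X)$.

\begin{lemma}\label{prod}
If $z\in\I$ and $\eta\in C^\infty(J)$, then $\eta z\in\I$, with data $(\eta(0)z_0,\ \eta F_z+\mathcal K_\eta z,\ \eta H_z)$. Here $\mathcal K_\eta z=\eta'z$ if $\gamma=1$, and otherwise
\[
\mathcal K_\eta z(t)=\frac1{\Gamma(1-\gamma)}\left[\frac{\eta(t)-\eta(0)}{t^\gamma}z_0+\gamma\int_0^t\frac{\eta(t)-\eta(s)}{(t-s)^{1+\gamma}}z(s)\,ds\right].
\]
Moreover $\|\mathcal K_\eta z\|_{\LL(X)}\le C_\eta(\|z_0\|+\|z\|_{\LL(X)})$.
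\end{lemma}

\begin{proof}
For $\gamma=1$ this is It\^o's formula. Let $\gamma<1$, extend functions by zero to $t<0$, and let $\partial^\gamma$ be the Riemann--Liouville derivative. Pathwise, \eqref{2.2} says that $\partial^\gamma(z-z_0)=F_z+\frac d{dt}\int_0^tH_z\,dw$ in the sense of distributions. For smooth $z$ with $z(0)=z_0$, Marchaud's formula
\[
\partial^\gamma(z-z_0)(t)=\frac1{\Gamma(1-\gamma)}\left[\frac{z(t)-z_0}{t^\gamma}+\gamma\int_0^t\frac{z(t)-z(s)}{(t-s)^{1+\gamma}}\,ds\right]
\]
gives $\partial^\gamma(\eta z-\eta(0)z_0)=\eta\,\partial^\gamma(z-z_0)+\mathcal K_\eta z$. The kernel of $\mathcal K_\eta$ is $O((t-s)^{-\gamma})$. This proves the bound, and it lets us extend the identity to all $z\in L^2(J;X)$ by density. Finally, $\eta\frac d{dt}\int_0^tH_z\,dw=\frac d{dt}\int_0^t\eta H_z\,dw$.
\end{proof}

From now on $K\subset\overline G\times J$ is a compact set.

\begin{definition}
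Let $\vartheta_0,\vartheta_1\in X$. We say that $\vartheta_0$ \emph{can be steered approximately to $\vartheta_1$ near $K$} if, for every open $Q\supset K$, the solutions of \eqref{1.1} satisfy
\[
\inf_{u\in\LL(X)}E\|\vartheta(T)-\vartheta_1\|^2=0.
\]
The system is \emph{approximately controllable near $K$} if this holds for all $\vartheta_0,\vartheta_1\in X$.
\end{definition}

\begin{definition}
An \emph{evasion path} is a continuous map $\xi:J\to\overline G$ with $(\xi(t),t)\notin K$ for all $t\in J$. The \emph{escape set} $\mathcal E$ is the set of initial points of evasion paths. We also put
\[
\mathcal V=\{x:(x,t)\in K\text{ for some }t\}\ \text{ if }\gamma<1,\qquad \mathcal V=\{x:(x,T)\in K\}\ \text{ if }\gamma=1.
\]
\end{definition}

The graph of an evasion path has positive distance from $K$, so $\mathcal E$ is open. For $\gamma<1$, constant paths show that $\overline G\setminus\mathcal V\subset\mathcal E$.

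\begin{remark}\label{narrow}
The inclusion $\overline G\setminus\mathcal V\subset\mathcal E$ fails for $\gamma=1$, and the summaries in the abstract and the introduction must be narrowed accordingly. The absence of evasion paths is equivalent to steering between \emph{all} pairs of states only for $\gamma<1$. For $\gamma=1$ it is equivalent to steering every state to zero, or to any target that vanishes outside $\mathcal V$. The description of the pairs that can be joined holds as stated in both cases.
\end{remark}

\section{\textbf{Main Result}}

The necessity part uses the following non-degeneracy assumption, in which $H^{-N}=H^{-N}(\mathbb R^d)$. It is verified for two classes of noise in Section 4.
\begin{itemize}
\item[(C2)] For every compact $G_0\subset G$ there are $N\in\mathbb N$ and $C>0$ such that
\[
\|\psi y\|_{H^{-N}}^2+\|\psi\, g(t,\cdot,y)\|_{H^{-N}}^2\le C\sum_n\langle h_n(t,\cdot,y),\psi\rangle^2
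\]
for all $t\in J$, all $y\in X$ and all smooth $\psi\ge0$ supported in $G_0$.
\end{itemize}

The first three lemmas serve to construct controls. We begin by turning the geometry into a finite sequence of cut-off functions.

\begin{lemma}\label{geom}
Let $Q\supset K$ be open. There are times $0=t_0<\dots<t_m<T$, compact sets $\omega_1,\dots,\omega_m\subset\overline G$ and functions $\theta_0,\dots,\theta_m\in C^\infty(\overline G)$ such that:
\begin{itemize}
\item[(i)] $\omega_j\times[t_{j-1},t_j]\subset Q$ for all $j$, and $\omega_m\times[t_m,T]\subset Q$;
\item[(ii)] $\theta_0=1$ outside $\mathcal E$, and $\theta_m=0$;
\item[(iii)] outside $\omega_j$ we have $\theta_j\in\{0,1\}$ and $(1-\theta_j)\theta_{j-1}=0$, for $1\le j\le m$;
\item[(iv)] $\bigcup_j\omega_j$ is a neighbourhood of $\mathcal V$, and so is $\omega_m$ if $\gamma=1$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $t_j=jT/m$ for the moment, and let $K_j$ be the set of $x$ with $(x,t)\in K$ for some $t\in[t_{j-1},t_j]$. For large $m$, each $K_j$ has a compact neighbourhood $\omega_j$ with $\omega_j\times[t_{j-1},t_j]\subset Q$. This gives (iv).

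The components of $O_j=\overline G\setminus K_j$ are open and path connected. Put $U_0=\overline G\setminus\mathcal E$, and let $U_j$ be the union of the components of $O_j$ that meet $U_{j-1}$. Suppose that $U_m\ne\emptyset$. Going backwards, we find points $x_j\in U_j$ such that $x_{j-1}$ and $x_j$ lie in the same component of $O_j$. Joining them inside $O_j$ during $[t_{j-1},t_j]$ gives an evasion path from $x_0\notin\mathcal E$, which is impossible. Hence $U_m=\emptyset$.

Choose smooth functions $\chi_j$ equal to $0$ near $K_j$ and to $1$ outside $\omega_j$, and set
\[
\theta_0=1-\chi_1\one_{O_1\setminus U_1},\qquad \theta_j=\chi_j\one_{U_j}\quad(1\le j\le m).
\]
These functions are smooth because $\one_{U_j}$ is locally constant on $O_j$. Properties (ii) and (iii) follow from $U_{j-1}\cap O_j\subset U_j$ and $U_m=\emptyset$. Finally we decrease $t_m$ slightly, which gives (i).
\end{proof}

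The next lemma switches off a localized process and cancels its memory. For $\gamma<1$ it can also leave behind a prescribed force, which acts after the actuator has gone.

\begin{lemma}\label{erase}
Let $0\le\sigma<\sigma'<T$, $z\in\I$ and $\varepsilon>0$. Let $\theta\in C^\infty(\overline G)$ and $q\in L^2(\sigma',T;X)$ vanish outside a compact set $\omega$, with $q=0$ if $\gamma=1$. Then there is $b\in\I$ such that:
\begin{itemize}
\item[(i)] $b$ and its data vanish outside $\omega$, and $b$ agrees with $\theta z$ on $[0,\sigma]$;
\item[(ii)] $b=0$ and $H_b=0$ on $(\sigma',T)$, and $E\int_{\sigma'}^T\|F_b+q\|_X^2\,dt\le\varepsilon^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $\sigma<\sigma_1<\sigma_2<\sigma'$ and a smooth $\eta$ equal to $1$ on $[0,\sigma]$ and to $0$ on $[\sigma_1,T]$. If $\gamma=1$, take $b=\eta\theta z$.

Let $\gamma<1$, and put $\mathcal H=L^2(\Omega,\Upsilon_{\sigma_1};L^2(\omega))$. By Lemma \ref{prod}, the drift of $\eta\theta z$ on $(\sigma',T)$ is
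\[
F^0(t)=-\frac{\theta}{\Gamma(1-\gamma)}\left[t^{-\gamma}z_0+\gamma\int_0^{\sigma_1}\frac{\eta(s)z(s)}{(t-s)^{1+\gamma}}\,ds\right],
\]
which belongs to $L^2(\sigma',T;\mathcal H)$. For $\varrho\in C_c^\infty(\sigma_1,\sigma_2)$ and $t>\sigma'$ we have
\[
\partial^\gamma\varrho(t)=-\frac\gamma{\Gamma(1-\gamma)}\int\varrho(s)(t-s)^{-1-\gamma}ds.
\]
These functions are dense in $L^2(\sigma',T)$. Indeed, if $\varphi$ is orthogonal to all of them, then $\int_{\sigma'}^T\varphi(t)(t-s)^{-1-\gamma}dt=0$ for $s\in(\sigma_1,\sigma_2)$. Differentiating at a fixed $s$ shows that $\varphi(t)(t-s)^{-1-\gamma}$ is orthogonal to all polynomials in $(t-s)^{-1}$. Hence $\varphi=0$ by the Weierstrass theorem.

Therefore some finite sum $\sum_i(\partial^\gamma\varrho_i)\zeta_i$ with $\zeta_i\in\mathcal H$ is within $\varepsilon$ of $-F^0-q$ in $L^2(\sigma',T;\mathcal H)$. The process $b=\eta\theta z+\sum_i\varrho_i\zeta_i$ is adapted and has the required properties.
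\end{proof}

A defect located inside the control region, in the drift or in the noise, can be imitated by a drift control.

\begin{lemma}\label{real}
Let $Q$, $t_j$ and $\omega_j$ be as in Lemma \ref{geom}, and let $t_m<T_1<T$. Let $y\in\I$ have initial value $\vartheta_0$ and defect $(f+\one_Qu^0,v)$, with $u^0\in\LL(X)$. Suppose that $f$ and $v$ vanish outside $\omega_j$ on each $(t_{j-1},t_j)$, and vanish after $t_m$. Then there are solutions $\vartheta^n$ of \eqref{1.1} with
\[
\esssup_{T_1<t<T}E\|\vartheta^n(t)-y(t)\|^2\to0.
\]
\end{lemma}

\begin{proof}
Approximate $f$ in $\LL(D')$ by elements of $\LL(X)$ that vanish after $t_m$. On $(t_{j-1},t_j)$, multiply them by a fixed smooth function that equals $1$ near $\omega_j$ and is supported close to $\omega_j$. This gives $f_n\in\LL(X)$, vanishing outside $Q$, with $f_n\to f$ in $\LL(D')$. Put
\[
v_n(t)=n\int_{(t-1/n)^+}^tv\,dw.
\]
Then $v_n\in\LL(X)$, and for large $n$ it vanishes outside $Q$ and after $t_m+1/n$. Let $\vartheta^n$ be the solution with control $u_n=f_n+v_n+\one_Qu^0$.

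Let $Z_n\in\I$ have data $(0,-v_n,v)$. By the stochastic Fubini theorem,
\[
Z_n(t)=\int_0^t(k-k_n)(t-s)v(s)\,dw(s),\qquad k_n=k*(n\one_{(0,1/n)}).
\]
Since $k_n\to k$ in $L^2(J)$, we have $Z_n\to0$ in $\LL(X)$. The defect of $y-Z_n$ is
\[
\big(f+v_n+\one_Qu^0-AZ_n+g(y)-g(y-Z_n),\ \ h(y)-h(y-Z_n)\big).
\]
Its distance from $(u_n,0)$ tends to zero in $\LL(D')\times\LL(\ell^2(X))$. By Lemma \ref{wp}, $\zeta_n=\vartheta^n-y\to0$ in $\LL(X)$.

Take a smooth $\eta$ equal to $0$ on $[0,(t_m+T_1)/2]$ and to $1$ on $[T_1,T]$. For large $n$, the defects of $\vartheta^n$ and $y$ coincide on $\supp\eta$. Lemma \ref{prod} then gives
\[
F_{\eta\zeta_n}+A\eta\zeta_n=\eta\big(g(\vartheta^n)-g(y)\big)+\mathcal K_\eta\zeta_n,\qquad \|H_{\eta\zeta_n}\|\le L\|\eta\zeta_n\|.
\]
The first expression tends to zero in $\LL(X)$, and Lemma \ref{sup} completes the proof.
\end{proof}

The next two lemmas give the obstruction. Fix $\sigma\in[0,T)$ and a smooth path $\xi:[\sigma,T]\to G$ that is constant near $T$. Fix $r_0>0$ such that the closed tube
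\[
\mathcal T=\{(x,t):\sigma\le t\le T,\ |x-\xi(t)|\le r_0\}
\]
lies in $G\times J$. For an integer $M\ge1$, put
\[
\rho_t(x)=1-\frac{|x-\xi(t)|^2}{r_0^2},\qquad \psi_t=\exp(-\rho_t^{-M})\ \text{ where }\rho_t>0,\qquad \psi_t=0\ \text{ elsewhere}.
\]
We construct approximate solutions of the adjoint equation that stay inside the tube.

\begin{lemma}\label{test}
Let $N\in\mathbb N$. If $M$ is large enough, there are $\beta\in(0,\frac12)$ and $C>0$ with the following property. For each $s\in[\sigma,T)$ there are $\zeta\in D$ with $\|\zeta\|_X\le C$ and $\chi\in L^2(s,T;D)$ such that
\begin{equation}\label{3.1}
\phi(t)=k(T-t)\zeta+\int_t^Tk(t'-t)\chi(t')\,dt'
\end{equation}
satisfies $\phi(s)=\psi_s$ and, for $s<t<T$,
\begin{gather*}
\phi(t)=\psi_t\alpha_1(t),\qquad \chi(t)+A(t)^*\phi(t)=\psi_t\alpha_2(t),\\
\|\alpha_1(t)\|_{H^N(\mathbb R^d)}+\|\alpha_2(t)\|_{H^N(\mathbb R^d)}\le C\Lambda(s,t),\qquad \Lambda(s,t)=\Big(\frac{T-t}{T-s}\Big)^{\gamma-1}(t-s)^{-\beta}.
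\end{gather*}
\end{lemma}

\begin{proof}
Fix $s$ and work in the ball where $\rho=\rho_s$ is positive. Put
\begin{gather*}
r=t-s,\qquad \varpi=\Big(\frac{T-t}{T-s}\Big)^{\gamma-1}\ge1,\qquad \Phi=-\rho^{-M},\qquad \tau=\rho^{-M-1},\\
p=\big(1+a(x,s)\nabla\Phi\cdot\nabla\Phi\big)^{1/\gamma}.
\end{gather*}
We write $P=\OO(W)$ if $|\partial_x^\nu P|\le C_\nu\rho^{-|\nu|}W$ for every multi-index $\nu$, with constants independent of $x$, $s$ and $t$. We call $P$ \emph{negligible} if $P=\OO(\rho^n)$ for every $n$.

We have $\nabla\Phi=\OO(\tau)$. Since $|\nabla\rho|$ is bounded below where $\rho\le\frac12$, the quantity $p^\gamma$ is comparable to $\tau^2$. It follows that $p=\OO(p)$ and $\rho^{-1}\le\tau\le Cp^{1/2}$. If all the derivatives $(\lambda\partial_\lambda)^jf(\lambda)$ are bounded on $(0,\infty)$, the chain rule gives $f(cp)=\OO(1)$ and $f(c\tau)=\OO(1)$, uniformly in $c>0$. Similarly $e^{-pr}=\OO(e^{-3pr/4})$.

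Define $\mathcal BP=\psi_s^{-1}(p^\gamma+A(t)^*)(\psi_sP)$. The terms of $\mathcal BP$ that are quadratic in $\nabla\Phi$ combine to
\[
\big(a(x,s)-a(x,t)\big)\nabla\Phi\cdot\nabla\Phi\;P.
\]
By (B2), the factor in front of $P$ is $\OO(\tau^2r^{1/2})$, and $\tau^2r^{1/2}\le C\tau(1+pr)$. If $P=\OO(W)$, every other term is $\OO(\tau\rho^{-1}W)$. Thus
\begin{equation}\label{3.2}
P=\OO(W)\quad\Longrightarrow\quad \mathcal BP=\OO\big(\tau\rho^{-1}(1+pr)W\big).
\end{equation}

Choose $\delta>0$ such that $\xi$ is constant on $[T-\delta,T]$ and $\delta|\partial_t\rho_t|\le\frac12$ on $\overline G\times[\sigma,T]$. Let $\eta$ be smooth, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. We take $\phi=\psi_sP$, with $P=1$ at $r=0$, and distinguish three cases.

\smallskip
\noindent\emph{Case 1: $\gamma<1$ and $s\ge T-\delta$.} The function $R(t)=t^{\gamma-1}E_{\gamma,\gamma}(p^\gamma t^\gamma)$ satisfies $R=k+p^\gamma k*R$ and $R\ge k$. Put
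\[
P=\frac{R(T-t)}{R(T-s)},\qquad \zeta=\frac{\psi_s}{R(T-s)},\qquad \chi=p^\gamma\phi.
\]
Then \eqref{3.1} holds and $|\zeta|\le C$. Let $f(\lambda)=(1+\lambda)^{\gamma-1}e^{-\lambda}E_{\gamma,\gamma}(\lambda^\gamma)$. As $|\lambda|\to\infty$ in the sector $|\arg\lambda|<\pi/4$, we have $E_{\gamma,\gamma}(\lambda^\gamma)=\gamma^{-1}\lambda^{1-\gamma}e^\lambda+O(|\lambda|^{-\gamma})$; see \cite[Theorem 1.3]{Po}. So $f$ is bounded in this sector and bounded below on $(0,\infty)$. By Cauchy's estimates, all $(\lambda\partial_\lambda)^jf$ are bounded on $(0,\infty)$. Hence
\[
P=\varpi e^{-pr}\left(\frac{1+p(T-t)}{1+p(T-s)}\right)^{1-\gamma}\frac{f(p(T-t))}{f(p(T-s))}=\OO(\varpi e^{-pr/2}).
\]
By \eqref{3.2}, $\psi_s^{-1}(\chi+A^*\phi)=\mathcal BP=\OO(\tau\rho^{-1}\varpi e^{-pr/4})$.

\smallskip
\noindent\emph{Case 2: $\gamma<1$ and $s<T-\delta$.} Put $P=\eta(\tau r/\delta)e^{-pr}$, $\zeta=0$ and $\chi=\psi_s\partial_-^\gamma P$, where
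\[
\partial_-^\gamma P(r)=-\frac1{\Gamma(1-\gamma)}\int_r^\infty(r'-r)^{-\gamma}\partial_rP(r')\,dr'.
\]
Both $P$ and $\partial_-^\gamma P$ vanish for $r\ge\delta/\tau$. Since $\delta/\tau<T-s$, \eqref{3.1} holds. Since $\partial_-^\gamma e^{-pr}=p^\gamma e^{-pr}$,
\[
\psi_s^{-1}(\chi+A^*\phi)=\mathcal BP+(\partial_-^\gamma-p^\gamma)(P-e^{-pr}).
\]
The first term is $\OO(\tau\rho^{-1}e^{-pr/4})$. The function $P-e^{-pr}$ vanishes for $r\le\delta/(2\tau)$, so it and its $r$-derivative are $\OO(pe^{-\delta p/(8\tau)}e^{-pr/4})$. As $p/\tau\ge c\tau$, the second term is negligible.

\smallskip
\noindent\emph{Case 3: $\gamma=1$.} Here we need a correction term. Put
\[
P_0=e^{-pr},\qquad P_1(t)=\int_s^te^{-p(t-t')}(\mathcal BP_0)(t')\,dt',\qquad P=\eta(\tau r/\delta)(P_0+P_1),
\]
and take $\zeta=\phi(T)$ and $\chi=-\partial_t\phi$. Then \eqref{3.1} holds, and
\[
\psi_s^{-1}(\chi+A^*\phi)=(-\partial_t-p+\mathcal B)P,\qquad (-\partial_t-p+\mathcal B)(P_0+P_1)=\mathcal BP_1.
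\]
By \eqref{3.2}, $\mathcal BP_0=\OO(\tau\rho^{-1}e^{-pr/2})$, and so $P_1=\OO(\tau\rho^{-1}p^{-1}e^{-pr/3})$. Since $p$ is comparable to $\tau^2$, we get $P=\OO(e^{-pr/3})$, $|\zeta|\le C$ and $\mathcal BP_1=\OO(\rho^{-2}e^{-pr/4})$. The terms in which a derivative falls on $\eta$ vanish for $r\le\delta/(2\tau)$, so they are negligible.

\smallskip
It remains to replace $\psi_s$ by $\psi_t$. In Case 1 they are equal. In Cases 2 and 3 all the functions are supported where $r\le\delta/\tau$. There $\rho_{t'}\ge\rho/2$ for $s\le t'\le t$. Hence $\rho_t^{-M}-\rho_s^{-M}=\OO(\tau r)=\OO(1)$, and $\psi_s/\psi_t=\OO(1)$. In every case, up to negligible terms,
\[
\alpha_1,\alpha_2=\OO(W\varpi e^{-pr/4}),\qquad W=\tau\rho^{-1}\ \text{ if }\gamma<1,\qquad W=\rho^{-2}\ \text{ if }\gamma=1.
\]
For $r>0$ these functions extend smoothly by zero to $\mathbb R^d$. Moreover $\rho^{-N}W\le Cp^\beta$, where
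\[
\beta=\frac\gamma2\cdot\frac{M+N+2}{M+1}\ \text{ if }\gamma<1,\qquad \beta=\frac{N+2}{2(M+1)}\ \text{ if }\gamma=1.
\]
For large $M$ we have $\beta<\frac12$. The inequality $p^\beta e^{-pr/4}\le Cr^{-\beta}$ gives the required bound.
\end{proof}

\begin{lemma}\label{var}
Assume (C2). Let $N$ be given by (C2) for the projection of $\mathcal T$ to $G$, and let $M$ be given by Lemma \ref{test}. If $Q\cap\mathcal T=\emptyset$, then every solution of \eqref{1.1} satisfies
\[
E\int_\sigma^T\Big(\|\psi_t\vartheta(t)\|_{H^{-N}}^2+\|\psi_t\,g(\vartheta(t))\|^2_{H^{-N}}\Big)dt\le C\Var\vartheta(T),
\]
with $C$ independent of the control and of $\vartheta_0$.
\end{lemma}

\begin{proof}
For a separable Hilbert space $Y$, let $\DD:L^2(\Omega;Y)\to\LL(\ell^2(Y))$ be the adjoint of the It\^o integral. Then $\DD\int H\,dw=H$ and $E\int_0^T\|\DD_s\zeta\|^2ds\le\Var\zeta$. If $\zeta$ is $\Upsilon_t$-measurable, then $\DD_s\zeta=0$ for $s>t$. Also, $\DD$ commutes with Bochner integrals and with deterministic bounded operators.

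Apply $\DD$ to \eqref{2.2}. For almost every $s$, the identity
\[
\DD_s\vartheta(t)=k(t-s)h(\vartheta(s))+\int_s^tk(t-t')\DD_sF_\vartheta(t')\,dt'
\]
holds for almost every $t\in(s,T)$ and for $t=T$. Fix such an $s\ge\sigma$, and take $\zeta$, $\chi$ and $\phi$ from Lemma \ref{test}. Pair the identity with $\chi(t)$ and integrate in $t$, then add its value at $T$ paired with $\zeta$. By \eqref{3.1} we obtain, in $\ell^2$,
\[
\langle\DD_s\vartheta(T),\zeta\rangle+\int_s^T\langle\DD_s\vartheta,\chi\rangle\,dt=\langle h(\vartheta(s)),\psi_s\rangle+\int_s^T\langle\DD_sF_\vartheta,\phi\rangle\,dt.
\]
Now $F_\vartheta=-A\vartheta+g(\vartheta)+\one_Qu$, and $\phi$ vanishes on $Q$. So the control drops out:
\begin{equation}\label{3.3}
\langle h(\vartheta(s)),\psi_s\rangle=\langle\DD_s\vartheta(T),\zeta\rangle+\int_s^T\Big(\langle\DD_s(\psi_t\vartheta),\alpha_2\rangle-\langle\DD_s(\psi_tg(\vartheta)),\alpha_1\rangle\Big)dt.
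\end{equation}

Put $U(t)=(\psi_t\vartheta(t),\psi_tg(\vartheta(t)))\in H^{-N}\times H^{-N}$, and for $\mu>0$ put
\[
\varepsilon(\mu)=\sup_s\int_s^Te^{-\mu(t-s)}\Lambda(s,t)^2\,dt.
\]
Since $\beta<\frac12$ and $1-\gamma<\frac12$, the functions $\Lambda(s,\cdot)$ are uniformly bounded in $L^{q}(s,T)$ for some $q>2$. By H\"older's inequality, $\varepsilon(\mu)\to0$ as $\mu\to\infty$. From (C2), \eqref{3.3} and the Cauchy--Schwarz inequality,
\[
\|U(s)\|^2\le C\|\DD_s\vartheta(T)\|^2+C\varepsilon(\mu)\int_s^Te^{\mu(t-s)}\|\DD_sU(t)\|^2dt.
\]
Multiply by $e^{\mu s}$, integrate in $s$ and take expectations. Since $E\int_\sigma^t\|\DD_sU(t)\|^2ds\le E\|U(t)\|^2$,
\[
E\int_\sigma^Te^{\mu s}\|U(s)\|^2ds\le Ce^{\mu T}\Var\vartheta(T)+C\varepsilon(\mu)\,E\int_\sigma^Te^{\mu t}\|U(t)\|^2dt.
\]
The last integral is finite because $\vartheta\in\LL(X)$. For large $\mu$ it is absorbed by the left side.
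\end{proof}

\begin{theorem}\label{main}
Let $\frac12<\gamma\le1$, assume (B1), (B2) and (C1), and let $K\subset\overline G\times J$ be compact. For $\vartheta_0,\vartheta_1\in X$ consider the condition
\begin{equation}\label{3.4}
\vartheta_0=0\ \text{ a.e. on }\mathcal E\qquad\text{and}\qquad\vartheta_1=0\ \text{ a.e. outside }\mathcal V.
\end{equation}
\begin{itemize}
\item[(a)] If \eqref{3.4} holds, then $\vartheta_0$ can be steered approximately to $\vartheta_1$ near $K$.
\item[(b)] Under (C2) the converse is true. Moreover, if $\vartheta_0$ is not a.e.\ zero on $\mathcal E$, then $\inf_u\Var\vartheta(T)>0$ for every sufficiently small open $Q\supset K$.
\item[(c)] Under (C2), every state can be steered approximately to $0$ near $K$ if and only if there is no evasion path. For $\gamma<1$ this is also equivalent to approximate controllability near $K$.
\end{itemize}
\end{theorem}

\begin{proof}
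Steps 1 to 3 prove (a), and Steps 4 and 5 prove (b). Part (c) follows from these, because for $\gamma<1$ the equality $\mathcal E=\emptyset$ implies $\mathcal V=\overline G$.

\smallskip
\noindent{\bf Step 1:} \emph{Construction of a process joining $\vartheta_0$ to $\vartheta_1$.}
Fix an open $Q\supset K$ and apply Lemma \ref{geom}. By part (iv) of that lemma and density, we may assume that $\vartheta_1\in C_c^\infty(G)$, with support in $\bigcup_j\omega_j$ if $\gamma<1$ and in $\omega_m$ if $\gamma=1$.

Let $z^0$ be the uncontrolled solution starting from $\vartheta_0$, and put $y^0=\theta_0z^0$. By \eqref{3.4}, $y^0$ has initial value $\vartheta_0$. For $j=1,\dots,m$, Lemma \ref{wp} gives a process $z^j\in\I$ that agrees with $y^{j-1}$ on $[0,t_{j-1}]$ and has zero defect afterwards. Put
\[
y^j=\theta_jz^j,\qquad d^j=(1-\theta_j)\theta_{j-1}z^{j-1}.
\]
Then $y^m=0$, and $d^j$ agrees with $y^{j-1}-y^j$ on $[0,t_{j-1}]$. The factor $(1-\theta_j)\theta_{j-1}$ vanishes outside $\omega_j$.

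Let $0<\delta<T-t_m$. Take a smooth $\varsigma:J\to[0,1]$ that vanishes on $[0,T-\delta]$ and has $\varsigma(T)=1$. Put
\[
q=(\partial^\gamma\varsigma)\vartheta_1+\varsigma A\vartheta_1-g(\varsigma\vartheta_1)\in L^2(J;X).
\]
This function vanishes before $T-\delta$ and outside $\supp\vartheta_1$. If $\gamma<1$, partition $\supp\vartheta_1$ to write $q=\sum_jq_j$, with $q_j$ vanishing outside $\omega_j$ and before $T-\delta$, and put $u^0=0$. If $\gamma=1$, put $q_j=0$ and $u^0=q$. In both cases $q=\one_Qu^0+\sum_jq_j$.

Given $\varepsilon>0$, apply Lemma \ref{erase} to $d^j$ and $q_j$, with $\sigma=t_{j-1}$, $\sigma'=t_j$ and $\omega=\omega_j$. Call the resulting process $b^j$, and define
\[
z=\sum_{j=1}^mb^j+\varsigma\vartheta_1\in\I.
\]
The initial values of the $b^j$ telescope, so $z_0=\vartheta_0$. After $t_m$ we have $z=\varsigma\vartheta_1$.

\smallskip
\noindent{\bf Step 2:} \emph{The defect of $z$.}
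Put $e=\sum_j\one_{(t_j,T)}(F_{b^j}+q_j)$, so that $\|e\|_{\LL(X)}\le m\varepsilon$. On $[0,t_j]$, the sum $\sum_{i>j}b^i$ agrees with $\sum_{i>j}(y^{i-1}-y^i)=y^j$. Hence on $(t_{j-1},t_j)$,
\begin{equation}\label{3.5}
z=\theta_jz^j+b^j,\qquad F_z=\theta_j\big(g(z^j)-Az^j\big)+F_{b^j}+e,\qquad H_z=\theta_jh(z^j)+H_{b^j}.
\end{equation}
Outside $\omega_j$, the process $b^j$ and its data vanish, and $\theta_j$ is locally equal to $0$ or $1$. Since $A$, $g$ and $h$ are local and vanish at zero, we have there
\[
Az=\theta_jAz^j,\qquad g(z)=\theta_jg(z^j),\qquad h(z)=\theta_jh(z^j).
\]
So outside $\omega_j$ the defect of $z$ equals $(e,0)$. After $t_m$ the defect is $(\one_Qu^0+e,-h(\varsigma\vartheta_1))$. Altogether it has the form
\[
\big(f+\one_Qu^0+e,\ \ v-h(\varsigma\vartheta_1)\big),
\]
where $f$ and $v$ satisfy the support conditions of Lemma \ref{real}.

\smallskip
\noindent{\bf Step 3:} \emph{Passage to a controlled solution.}
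Let $y\in\I$ have initial value $\vartheta_0$ and defect $(f+\one_Qu^0,v)$. Lemma \ref{wp} gives $\|z-y\|_{\LL(X)}\le C(m\varepsilon+\delta^{1/2}\|\vartheta_1\|)$. Moreover,
\[
F_{z-y}+A(z-y)=g(z)-g(y)+e,\qquad \|H_{z-y}\|\le L\|z-y\|+L\|\vartheta_1\|\one_{(T-\delta,T)}.
\]
By Lemma \ref{sup},
\[
\sup_tE\|(z-y)(t)\|^2\le C\big(m^2\varepsilon^2+\delta^{2\gamma-1}\|\vartheta_1\|^2\big),
\]
with $C$ independent of $\varepsilon$ and $\delta$. Take the solutions $\vartheta^n$ given by Lemma \ref{real}. They are weakly continuous in $L^2(\Omega;X)$, and $z(t)\to\vartheta_1$ as $t\to T$. Hence
\[
\limsup_{n\to\infty}E\|\vartheta^n(T)-\vartheta_1\|^2\le C\big(m^2\varepsilon^2+\delta^{2\gamma-1}\|\vartheta_1\|^2\big).
\]
Since $\varepsilon$ and $\delta$ are arbitrarily small, (a) follows.

\smallskip
\noindent{\bf Step 4:} \emph{Necessity of the condition on $\vartheta_0$.}
Assume (C2), and suppose that $\vartheta_0$ is not a.e.\ zero on $\mathcal E$. Choose $x_0\in\mathcal E\cap G$ such that $\vartheta_0$ is not a.e.\ zero in any neighbourhood of $x_0$. Since $\partial G$ is smooth, an evasion path from $x_0$ can be approximated uniformly by smooth paths in $G$ that start at $x_0$ and are constant near $T$. So there is a tube $\mathcal T$, with $\sigma=0$ and $\xi(0)=x_0$, that does not meet $K$. Let $Q\supset K$ be any open set disjoint from $\mathcal T$.

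Choose $\varphi\in C_c^\infty(B(x_0,r_0/2))$ with $\langle\vartheta_0,\varphi\rangle\ne0$, and put
\begin{equation}\label{3.6}
Y(t)=E\langle\vartheta(t),\varphi\rangle,\qquad Z(t)=E\langle g(\vartheta(t)),\varphi\rangle-E\langle\vartheta(t),A(t)^*\varphi\rangle.
\end{equation}
On a short interval $[0,t_*]$, $\psi_t$ is bounded below on $\supp\varphi$. On this interval $Y=\langle\vartheta_0,\varphi\rangle+k*Z$, and the functions $\varphi/\psi_t$ and $A(t)^*\varphi/\psi_t$ are bounded in $H^N$. By Lemma \ref{var},
\[
\langle\vartheta_0,\varphi\rangle^2\le C\int_0^{t_*}(Y^2+Z^2)\,dt\le C\Var\vartheta(T)
\]
for every control. Since $\Var\vartheta(T)\le E\|\vartheta(T)-\vartheta_1\|^2$, no deterministic target can be approached.

\smallskip
\noindent{\bf Step 5:} \emph{Necessity of the condition on $\vartheta_1$.}
Let $x_1\in G\setminus\mathcal V$. There is a tube $\mathcal T$ around the constant path $x_1$ that does not meet $K$, with $\sigma=0$ if $\gamma<1$ and with $\sigma$ close to $T$ if $\gamma=1$. Let $Q$ be its complement, and suppose that solutions $\vartheta^n$ satisfy $E\|\vartheta^n(T)-\vartheta_1\|^2\to0$.

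For $\varphi\in C_c^\infty(B(x_1,r_0/2))$, define $Y_n$ and $Z_n$ by \eqref{3.6}. By Lemma \ref{var}, both tend to zero in $L^2(\sigma,T)$. In both cases
\[
Y_n(t)=Y_n(\sigma)+\int_\sigma^tk(t-s)Z_n(s)\,ds,\qquad\sigma\le t\le T.
\]
The integral tends to zero uniformly, because $k\in L^2(J)$. Hence $Y_n(\sigma)\to0$, and then $\langle\vartheta_1,\varphi\rangle=\lim Y_n(T)=0$. Thus $\vartheta_1=0$ near $x_1$.
\end{proof}

Whether the target can be reached exactly depends on the order.

\begin{theorem}\label{exact}
Assume (B1), (B2) and (C1).
\begin{itemize}
\item[(a)] Let $\gamma=1$ and let $h$ be linear in $\vartheta$. If $\vartheta_0=0$ a.e.\ on $\mathcal E$, then for every open $Q\supset K$ some control gives $\vartheta(T)=0$ almost surely. Under (C2) the converse is true.
\item[(b)] Let $\frac12<\gamma<1$ and assume (C2). If some control on $Q$ makes $\vartheta(T)$ deterministic, then $\vartheta_0=0$ a.e.\ on $\{x:(x,T)\notin\overline Q\}$.
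\end{itemize}
\end{theorem}

\begin{proof}
(a) The converse follows from Theorem \ref{main}(b). For the direct part, use Steps 1 and 2 above with $\vartheta_1=0$. For $\gamma=1$, Lemma \ref{erase} gives $b^j=\eta_jd^j$ with smooth functions $\eta_j(t)$, so $e=0$. By \eqref{3.5},
\[
z=\theta_jz^j+\eta_j(1-\theta_j)\theta_{j-1}z^{j-1}\qquad\text{on }(t_{j-1},t_j).
\]
On this interval $z^j$ and $z^{j-1}$ solve the uncontrolled equation. By induction on $j$ and uniqueness, they are the usual variational solutions there, so they belong to $\LL(H_0^1(G))$ on this interval. The commutator of $A$ with a smooth function has order one, and therefore $f\in\LL(X)$. Linearity of $h$ gives $v=0$. Thus $z$ is the solution with control $u=f$, and it vanishes after $t_m$.

(b) Let $x_1\in G$ with $(x_1,T)\notin\overline Q$. Take a short tube around the constant path $x_1$ that does not meet $Q$. By Lemma \ref{var}, $\vartheta=0$ on $B(x_1,r_0)\times(\sigma,T)$. For $\varphi\in C_c^\infty(B(x_1,r_0))$, the function $Y=E\langle\vartheta,\varphi\rangle$ and its Caputo derivative $E\langle F_\vartheta,\varphi\rangle$ both vanish on $(\sigma,T)$. Hence
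\[
\langle\vartheta_0,\varphi\rangle t^{-\gamma}+\gamma\int_0^\sigma Y(s)(t-s)^{-1-\gamma}ds=0
\]
for $\sigma<t<T$. As in \cite{LZ}, we now use analyticity, which extends the identity to all $t>\sigma$. Multiplying by $t^\gamma$ and letting $t\to\infty$ gives $\langle\vartheta_0,\varphi\rangle=0$.
\end{proof}

\section{\textbf{Application}}

We first check (C2) for two classes of noise.

\smallskip
\noindent\emph{Linear trace class noise.} Let $(\mu_n,e_n)$ be the Dirichlet eigenpairs of $-\Delta$. Take $g=0$ and $h_n=\sqrt{\lambda_n}\,e_n(x)\vartheta$, where $\sum_n\lambda_n\|e_n\|_\infty^2<\infty$ and $\lambda_n\ge c\mu_n^{-2l}$ for some $c>0$ and $l\in\mathbb N$. Then (C1) holds. Let $\chi\in C_c^\infty(G)$ equal $1$ on $G_0$. For $\varphi\in H^{2l}(\mathbb R^d)$,
\[
|\langle\psi y,\varphi\rangle|=|\langle\Delta^{-l}(\psi y),\Delta^l(\chi\varphi)\rangle|\le C\Big(\sum_n\lambda_n\langle\psi y,e_n\rangle^2\Big)^{1/2}\|\varphi\|_{H^{2l}}.
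\]
This is (C2) with $N=2l$.

\smallskip
\noindent\emph{Noise with one positive component.} Let $g$ and $h$ satisfy (C1), and suppose that $h_1(t,x,\vartheta)\ge c|\vartheta|$ with $c>0$. Then $\|\psi y\|_{L^1}+\|\psi g(y)\|_{L^1}\le C\langle h_1(y),\psi\rangle$. So (C2) holds for any $N>d/2$.

\smallskip
Some assumption of this kind is needed, since without noise a fixed actuator can suffice \cite{FY}.

\begin{example}
Consider the heat equation from the application in \cite{KRA}, without delay and with a localized control:
\[
\left\{\begin{array}{l}
{}^CD_t^\gamma\vartheta=\kappa(x,t)\vartheta_{xx}+\one_Qu+\epsilon\,\vartheta\displaystyle\sum_{n\ge1}\frac{\sin nx}{n}\frac{dw_n}{dt},\qquad x\in(0,\pi),\ t\in[0,1],\\[2mm]
\vartheta(0,t)=\vartheta(\pi,t)=0,\qquad\vartheta(\cdot,0)=\vartheta_0.
\end{array}\right.
\]
Here $\frac12<\gamma<1$, $\epsilon\ne0$, and $\kappa$ is positive on $[0,\pi]\times[0,1]$ and satisfies (B2). The noise belongs to the first class above. Three actuators occupy the intervals $I_i=[(i-1)\pi/3,i\pi/3]$, and each is used for one third of the time.

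Use them in the order $I_1,I_2,I_3$. At time $\frac13$ an evader must lie to the right of $2\pi/3$. It cannot cross $I_2$, so it is caught at time $\frac23$. By Theorem \ref{main}, the system is approximately controllable near $K$.

Now use the order $I_1,I_3,I_2$. An evader starting in $(\pi/3,\pi]$ moves to $\pi/2$ in the first period, moves to $0$ in the second, and stays there. Thus $\mathcal E=(\pi/3,\pi]$. If $\vartheta_0$ is not a.e.\ zero on this interval, the final variance has a positive lower bound over all controls supported close to $K$, however small $\epsilon$ is. In both schedules almost every point is controlled for the same length of time. So no condition on visiting times, such as the one in \cite{WZZ}, can distinguish them.
\end{example}

\begin{example}
Let $G$ be the unit ball in $\mathbb R^d$, $d\ge2$, let $\frac12<\gamma<1$, and assume (C2). The moving section $K=\{(x,t)\in\overline G\times J:x_1=2t/T-1\}$ meets every continuous path, by the intermediate value theorem. Hence an arbitrarily thin slab that crosses the ball once gives approximate controllability.

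In contrast, let the actuator be the part in $\overline G$ of a closed ball of radius $R<1$, whose centre follows any continuous path $c(t)$. Since $d\ge2$, there is a continuous path $\tilde c$ that avoids the origin and satisfies $|\tilde c-c|<1-R$. Then $\xi=-\tilde c/|\tilde c|$ satisfies $|\xi-c|>R$, so it is an evasion path. The system is therefore not approximately controllable near such an actuator, whatever its motion and however close $R$ is to $1$.
\end{example}

\section{\textbf{Conclusion}}

For the diffusion equation \eqref{1.1} with non-degenerate multiplicative noise, we have determined which deterministic states can be joined approximately by a drift control acting near a given compact space-time set. For $\frac12<\gamma<1$, all states can be joined exactly when the actuator catches every continuous evader. For $\gamma=1$, this condition characterizes approximate null controllability, and also exact null controllability when the noise is linear.

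We have not treated random targets, the neutral and delay terms of \cite{KRA}, or the borderline case of a given open region whose evasion paths all touch its boundary. For $\gamma<1$ it also remains open whether the condition is necessary for the degenerate noise $\vartheta\,dw_1$, for which we have proved only sufficiency.

\end{document}
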